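# Worker Survival in Federated Distributionally Robust Phase Configuration of RISs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which workers keep taking part in Federated Group Distributionally Robust Averaging (FGDRA), an algorithm for training reconfigurable intelligent surface (RIS) controllers. Its dual variables select the workers and are updated only at the selected ones. We measure losses $\ell_n$ against a target $c$, and call a group of workers infeasible if no model meets the target for all its members. For convex losses, independent draws and small constant learning rates, we prove a dichotomy. If the network is infeasible, the workers sampled infinitely often almost surely form a minimal infeasible group, and every such group occurs with positive probability. If it is feasible, all workers survive, but as the learning rates decrease FGDRA minimizes $\sum_n 1/(c-\ell_n)$ instead of the worst-case loss. With no target and losses bounded away from zero, sampling $m$ distinct workers per round leaves exactly $m$ survivors. A different normalization at the server restores the robust objective, with no change at the workers.

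## I. Introduction

A reconfigurable intelligent surface (RIS) serves a blocked link by choosing the phases of its reflecting elements. Surfaces differ in size and surroundings, so a phase classifier that is good on average may serve some of them poorly. Distributionally robust optimization (DRO) addresses this by minimizing the largest local loss [1], [2]. In federated learning, the DRFA algorithm [3] does so with two exchanges between the workers and the parameter server (PS) per update.

Ben Issaid, Samarakoon, Bennis and Poor [1] proposed FGDRA, which needs one exchange. The PS samples workers according to the dual variables. Each sampled worker trains with a step proportional to its dual variable, and then multiplies that variable by the exponential of its loss. Being sampled thus changes a worker's chance of being sampled again. *Which workers are still being sampled in the long run, and which model do they learn?*

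Existing guarantees do not answer this question. Analyses of group DRO use uniform sampling or importance weights to estimate the dual gradient [3]–[6], and recent federated results concern other algorithms [7], [8]. The theorem in [1] takes a dual learning rate of order $1/T$ for $T^{3/4}$ rounds. With bounded losses, each dual variable then changes by a factor $1+O(T^{-1/4})$ over the entire run.

The closest results come from reinforced processes and policy gradients. By Rubin's theorem [9], [10], an urn whose reinforcement weights have summable reciprocals eventually draws a single colour. In bandits, a low baseline can commit a policy to a suboptimal action [11], and the absence of inverse-probability scaling causes collapse [12]. Arnal et al. [13] found a phase transition in the baseline of expected off-policy REINFORCE, beyond which the limit is generically a single action. In these results the payoff of an option does not respond to how the others have been played. In FGDRA it does, since training for one worker changes the losses of the rest.

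The main contribution of this paper is an **exact characterization of the sets of workers that can survive**, for the stochastic algorithm with local steps and mini-batches. The threshold is the optimal worst-case loss, and below it the possible outcomes are precisely the irreducible infeasible subsystems [14] of the inequalities $\ell_n\le c$. With fixed payoffs these are singletons, as in the classical monopoly results. With a learner in the loop, they can be any family of sets none of which contains another. We also identify the model learned above the threshold, and show how to repair the algorithm at the PS alone.

## II. System Model & Problem Formulation

### A. Workers and Losses

There are $N\ge2$ RIS controllers, called workers. They share a probabilistic classifier with parameter $\theta\in\Theta\subseteq\mathbb R^d$, which maps channel observations to configuration classes. Worker $n\in[N]$ has loss $\ell_n(\theta)=\mathbb E[\ell_n(\theta;\xi)]$, where $\xi$ is a mini-batch of its data. The DRO problem is
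$$\ell^\star=\min_{\theta\in\Theta}\max_{n\in[N]}\ell_n(\theta).\tag{1}$$
The loss in [1] is the cross-entropy, which is convex when only the softmax layer is trained. Another natural loss is the negative expected downlink rate, which is linear in the class probabilities.

### B. Feasible Groups

Subtracting a constant $c$ from all losses does not change the solutions of (1), but it does change FGDRA. We call $c$ the *target* and write $f_n=\ell_n-c$. The target can be a required service level, or just the arbitrary zero of the loss. For nonempty $S\subseteq[N]$, let
$$v(S)=\min_{\theta\in\Theta}\max_{n\in S}\ell_n(\theta),\qquad \Delta=\min_{S\ne\emptyset}|v(S)-c|.\tag{2}$$
The margin $\Delta$ is positive for all but finitely many $c$. A group $S$ is *infeasible* if $v(S)>c$. It is *minimal infeasible* if, in addition, no proper subset is infeasible. We denote the family of minimal infeasible groups by $\mathcal M$.

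## III. Long-Run Behavior of FGDRA

Let $\alpha$ and $\gamma$ be the primal and dual learning rates, $\tau$ the number of local steps, and $m$ the sampling size. Starting from $\theta^0\in\Theta$ and a positive probability vector $\lambda^0$, round $k$ proceeds as follows.

1. The PS draws workers $n_1,\dots,n_m$ according to $\lambda^k$ and sends them $\theta^k$ and their dual variables.
2. For each draw $i$, worker $n=n_i$ sets $x_0=\theta^k$ and computes
$$x_{t+1}=\Pi_\Theta\big(x_t-\alpha\lambda_n^k\nabla\ell_n(x_t;\xi_t)\big),\qquad t=0,\dots,\tau-1.\tag{3}$$
3. The worker evaluates $r_i=\ell_n(x_\tau;\xi)-c$, multiplies its dual variable by $e^{\gamma r_i}$, and returns it with $x_\tau$.
4. The PS averages the $m$ models to obtain $\theta^{k+1}$, and divides the dual vector by its sum to obtain $\lambda^{k+1}$.

Here $\Pi_\Theta$ is the Euclidean projection. For $c=0$ and $\Theta=\mathbb R^d$, this is Algorithm 1 of [1].

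The law of the sample is not spelled out in [1], and it has two natural readings, which coincide for $m=1$:

- *Independent draws* are i.i.d. with law $\lambda^k$. A worker drawn several times makes independent runs, and all its factors are applied.
- *Distinct draws* are made one after another, in proportion to $\lambda^k$ among the workers not yet drawn in the round.

A worker *survives* if it is drawn infinitely often. Let $\mathcal I$ be the random set of survivors. We begin with the setting of [1], which needs no convexity. The statement is a version of the classical urn monopoly [9], and covers the cross-entropy whenever the logits stay bounded.

**Proposition 1.** *Suppose every reported value satisfies $r_i\ge a$ for a constant $a>0$. For any learning rates, almost surely $|\mathcal I|=1$ under independent draws and $|\mathcal I|=m$ under distinct draws. Every set of that size occurs with positive probability.*

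The proof is deferred to Appendix A. When losses can fall on either side of the target, the outcome depends on what the model can learn. For the three theorems below we use independent draws, fresh independent mini-batches, and the following assumptions.

**Assumption 1. (Convexity)** The set $\Theta$ is compact and convex with diameter at most $D$, and each $\ell_n$ is convex.

**Assumption 2. (Bounded Gradient)** On $\Theta$, the mean of $\nabla\ell_n(\theta;\xi)$ is a subgradient of $\ell_n$ at $\theta$, and $\|\nabla\ell_n(\theta;\xi)\|\le\sigma$.

**Assumption 3. (Bounded Loss)** On $\Theta$, $|\ell_n(\theta;\xi)-c|\le M$.

The learning rates enter through
$$\eta=\alpha\tau,\qquad \beta=m\gamma,\qquad \varepsilon=\eta\sigma^2+3\beta M^2.\tag{4}$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $2\varepsilon<\Delta$.*

*(a) If $c>\ell^\star$, then almost surely $\mathcal I=[N]$, and each worker receives an asymptotic fraction at least $(\Delta-2\varepsilon)/(NM)$ of the draws.*

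*(b) If $c<\ell^\star$, then almost surely $\mathcal I\in\mathcal M$. In particular, $|\mathcal I|\le d+1$. For every $S\in\mathcal M$,*
$$\mathbb P(\mathcal I=S)\ \ge\ \exp\Big(-\frac{2}{\gamma\Delta\min_{n\in S}\lambda^0_n}\Big)>0.\tag{5}$$
*Almost surely, each survivor receives a positive asymptotic fraction of the draws, and all other dual variables vanish exponentially fast.*

Fractions are understood as lower limits. The proof is deferred to Appendix C.

The mechanism is as follows. The dual variable acts on the model twice, through the draw and through the step size. To first order, FGDRA therefore performs descent–ascent on $\sum_n\lambda_n^2f_n(\theta)$, which is concave in $\lambda$ only when no loss exceeds the target. If the heavily weighted workers form a feasible group, the model learns to satisfy them, their weights fall, and others return. If they form an infeasible group, their weights grow and can exclude everyone else.

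Next, we identify what is learned when $c>\ell^\star$. Let $\theta^\circ$ minimize
$$H(\theta)=\sum_{n=1}^N\frac1{c-\ell_n(\theta)}\quad\text{over }\{\theta\in\Theta:\max_n\ell_n(\theta)<c\},\tag{6}$$
and set $h=1/H(\theta^\circ)$ and $\lambda_n^\circ=h/(c-\ell_n(\theta^\circ))$. Then $\lambda^\circ$ is a probability vector. For the negative rate and $c=0$, (6) is the minimum potential delay criterion of bandwidth sharing [15].

**Theorem 2.** *Suppose Assumptions 1–3 hold, $c>\ell^\star$, $\beta M\le1/2$, and $\lambda^0$ is uniform. Let $\bar\theta=\frac1K\sum_{k<K}\theta^k$ and $\delta=\frac{D^2}{2\eta K}+\frac{\log N}{\beta K}+3\varepsilon$. Then*
$$\frac1K\sum_{k<K}\mathbb E\sum_n\frac{(\lambda_n^k-\lambda_n^\circ)^2}{\lambda_n^\circ}\le\frac\delta h,\tag{7}$$
$$0\le\mathbb E\max_n\lambda_n^\circ\big(\ell_n(\bar\theta)-\ell_n(\theta^\circ)\big)\le\delta+\frac{M}{\sqrt{mK}}+M\sqrt{\frac\delta h}.\tag{8}$$
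*For $\eta=D/(\sigma\sqrt K)$ and $\beta=1/(M\sqrt K)$, we have $\delta=O(K^{-1/2})$ and $\mathbb E|\ell_n(\bar\theta)-\ell_n(\theta^\circ)|=O(K^{-1/4})$ for every $n$.*

The proof is deferred to Appendix D. Since $\max_n\ell_n(\theta^\circ)<c$, the model $\theta^\circ$ approaches optimality in (1) as $c\downarrow\ell^\star$. This is exactly the threshold in Theorem 1.

Finally, the dependence on $c$ can be removed at the PS. Let $\tilde\lambda$ be the dual vector after step 3. Start from $\lambda_n^0=N^{-1/2}$, draw workers in proportion to $\lambda^k$, and replace the division in step 4 by
$$\frac1{\lambda_n^{k+1}}=\frac1{\tilde\lambda_n}+\nu,\qquad \nu>-\min_n\frac1{\tilde\lambda_n}\ \text{ chosen so that }\sum_n(\lambda^{k+1}_n)^2=1.\tag{9}$$
Put $a_k=1/\sum_n\lambda^k_n\in[N^{-1/2},1]$. Stop after the first round at which the sum of the $a_k$ reaches $K/\sqrt N$, which takes at most $K$ rounds. Output the $a_k$-weighted average $\hat\theta$ of the $\theta^k$.

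**Theorem 3.** *Suppose Assumptions 1–3 hold and $K\ge4N$. For any target $c$, if $\eta=DN^{1/4}/(\sigma\sqrt K)$ and $\beta=\sqrt N/(M\sqrt K)$, then*
$$\max_n\mathbb E[\ell_n(\hat\theta)]-\ell^\star\le\frac{6D\sigma N^{1/4}+18M\sqrt N}{\sqrt K}.\tag{10}$$

The proof is deferred to Appendix E. The criterion in (10), the worst worker's expected loss, is the one used in [3]. Shifting reciprocals is the normalization of log-barrier and Tsallis bandit algorithms [16], [17], and the order $\sqrt{N/K}$ is known for group DRO [5]. We claim no new rate. The point is that the worker computations and the single exchange of FGDRA already suffice.

## IV. Analytical Examples

We use exact losses and gradients throughout this section.

### A. Leaving the Optimum

Let $\Theta$ be the probability simplex in $\mathbb R^N$, $\ell_n(\theta)=1+\frac12\|\theta-e_n\|^2$, $c=0$ and $\alpha\le1$. Use distinct draws with $m<N$. The barycentre minimizes both the average and the worst-case loss, and $\ell^\star=\frac32-\frac1{2N}$.

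By Proposition 1, the same $m$ workers are eventually drawn in every round, and the largest of their dual variables is at least $1/N$. For any other worker $j$, (3) then gives $\theta_j^{k+1}\le(1-\frac{\alpha}{mN})\theta_j^k$. Hence, almost surely,
$$\liminf_k\ \max_n\ell_n(\theta^k)\ge\frac32+\frac1{2m},$$
even if FGDRA starts at the saddle point. For the values $N=4$ and $m=3$ used in [1], this is $5/3$, against an optimum of $11/8$.

### B. Sensitivity to the Target

Two workers share two configuration classes, and $\theta\in[0,1]$ is the probability of the first class. Their rates are $\theta$ and $9(1-\theta)$, so the max–min rate is $0.9$. Take negative rates as losses and a target rate $R_0=-c$. Table I lists the outcomes given by Theorems 1 and 2. At $R_0=0$, the weaker worker obtains $0.75$ instead of $0.9$.

**Table I. Outcome of FGDRA for small learning rates.**

| Target rate | Outcome |
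|---|---|
| $0\le R_0<0.9$ | both survive, and $\theta^\circ=(9+2R_0)/12$ |
| $0.9<R_0<1$ | both survive, as a minimal infeasible pair |
| $1<R_0<9$ | only worker 1 survives |
| $R_0>9$ | exactly one survives, and it can be either |

### C. Every Pattern of Survivors Occurs

Let $\mathcal A$ be any nonempty family of nonempty subsets of $[N]$, none containing another. Create one configuration class for each $F\subseteq[N]$ that contains no member of $\mathcal A$, and let it serve exactly the workers in $F$. Let $\theta$ be a distribution over classes, and let $\ell_n(\theta)=\sum_{F\not\ni n}\theta_F$ be the outage probability.

If $S$ contains no member of $\mathcal A$, then $S$ is a class and $v(S)=0$. Otherwise every class misses a member of $S$, so $\sum_{n\in S}\ell_n\ge1$ and $v(S)\ge1/N$. With $c=1/(2N)$ we obtain $\mathcal M=\mathcal A$ and $\Delta=1/(2N)$. By Theorem 1, the possible survivor sets are exactly the members of $\mathcal A$.

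## V. Conclusions and Future Work

The long-run behavior of FGDRA depends on the zero level of the loss, which plays no role in the DRO problem. Below the optimal worst-case loss, the algorithm retains one minimal infeasible group and discards all other workers. Above it, the algorithm retains everyone and learns a harmonic-mean compromise. Normalization (9) removes both effects.

The survival results are asymptotic and do not contradict the finite-horizon experiments in [1]. We have not bounded the time at which the last worker is discarded, which may be long when $\gamma$ is small. The survivor sets for distinct draws with losses on both sides of the target also remain to be classified.

## Appendix A: Proof of Proposition 1

In all appendices, $\mathbb E_k$ and $\mathbb P_k$ are conditional on the history before round $k$. Let $g_n^k$ be the total factor applied to worker $n$ in step 3, with $g_n^k=1$ if it is not drawn. Define the unnormalized weights
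$$w^0=\lambda^0,\qquad w_n^{k+1}=g_n^kw_n^k,\qquad W^k=\sum_nw_n^k,$$
so that $\lambda^k=w^k/W^k$. We use three standard facts [18].

- **(P1)** For an event $A$ determined by the run, $\mathbb P_k(A)\to\mathbf 1_A$ almost surely.
- **(P2)** Almost surely, adapted events occur infinitely often if and only if their one-step conditional probabilities have infinite sum.
- **(P3)** A martingale with bounded increments is $o(k)$ almost surely.

Let $s=1$ for independent draws and $s=m$ for distinct draws. For $|S|=s$, put $u=\sum_{n\notin S}w_n^k/\min_{n\in S}w_n^k$. Each draw of round $k$ falls in $S$ with probability at least $1/(1+u)$, given that the earlier draws of the round did. If all do, every member of $S$ is drawn, and $u$ is multiplied by at most $e^{-\gamma a}$. Iterating,
$$\mathbb P_k(\text{only }S\text{ is drawn from round }k\text{ on})\ge\exp\Big(-\frac{mu}{1-e^{-\gamma a}}\Big).$$
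Taking $k=0$ shows that every $S$ has positive probability. Taking $S$ to be the $s$ heaviest workers gives $u\le N$ at every round. The event $\{|\mathcal I|=s\}$ thus has conditional probability bounded away from zero, and (P1) completes the proof. ∎

## Appendix B: One-Round Estimates

**Lemma 1.** *Let $\beta M\le1/2$. Consider a round started from $\theta\in\Theta$ and $\lambda\in(0,1]^N$, whose draws are i.i.d. with an arbitrary law $q$, and let $\theta^+$ be the resulting model. For all $y\in\Theta$ and $n\in[N]$,*
$$\big|\mathbb E[r_i\mid n_i=n]-f_n(\theta)\big|\le\eta\sigma^2\quad\text{if }q_n>0,\tag{11}$$
$$\frac{\mathbb E\|\theta^+-y\|^2-\|\theta-y\|^2}{2\eta}\le\sum_nq_n\lambda_n\big(f_n(y)-f_n(\theta)+\varepsilon\big),\tag{12}$$
$$\mathbb E[g_n^{\pm1}]\le1+\beta q_n\big(\pm f_n(\theta)+\varepsilon\big).\tag{13}$$

*Proof.* Condition on a draw of worker $n$, and put $s=\alpha\lambda_n$. The function $f_n$ is $\sigma$-Lipschitz and $\|x_t-\theta\|\le ts\sigma$, which gives (11). By convexity and nonexpansiveness of the projection,
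$$\begin{aligned}\mathbb E\|x_{t+1}-y\|^2&\le\mathbb E\|x_t-y\|^2-2s\,\mathbb E[f_n(x_t)-f_n(y)]+s^2\sigma^2\\&\le\mathbb E\|x_t-y\|^2-2s\big(f_n(\theta)-f_n(y)\big)+(2t+1)s^2\sigma^2.\end{aligned}$$
Summing over $t<\tau$, the last terms total $\eta^2\lambda_n^2\sigma^2\le2\eta\lambda_n\varepsilon$. Averaging over $n\sim q$ and using convexity of $\|\cdot-y\|^2$ gives (12).

Let $z=mq_n\mathbb E[e^{\pm\gamma r_i}-1\mid n_i=n]$. Independence of the draws gives $\mathbb E[g_n^{\pm1}]=(1+z/m)^m\le e^z$. Since $\gamma M\le1/2$, we have $|z|\le1.3\,\beta Mq_n<1$. Applying $e^x\le1+x+x^2$ for $|x|\le1$ twice, together with (11),
$$z\le\beta q_n\big(\pm f_n(\theta)+\eta\sigma^2+\gamma M^2\big),\qquad e^z\le1+z+2\beta^2M^2q_n.$$
As $\gamma\le\beta$, this proves (13). ∎

We apply the lemma with $q=\lambda^k$ to two potentials. For $y\in\Theta$ and nonzero $p\in\mathbb R_+^N$, define
$$U_y^k=\frac{\|\theta^k-y\|^2}{2\eta}+\frac{\log W^k}{\beta},\qquad Z_p^k=\sum_n\frac{p_n}{w_n^k}.$$
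Reciprocal weights are a classical tool for reinforced processes [9], [10]. Here they will be combined using a minimax certificate $p$.

By (13) and Jensen's inequality, $\mathbb E_k\log(W^{k+1}/W^k)\le\beta\sum_n(\lambda_n^k)^2(f_n(\theta^k)+\varepsilon)$. When we add (12), the losses at $\theta^k$ cancel:
$$\mathbb E_k[U_y^{k+1}-U_y^k]\le\sum_n(\lambda_n^k)^2\big(f_n(y)+2\varepsilon\big).\tag{14}$$
Next, $q_n/w_n^k=1/W^k$ does not depend on $n$. Hence (13) and Jensen's inequality give
$$\mathbb E_k[Z_p^{k+1}-Z_p^k]\le-\frac{\beta}{W^k}\sum_np_n\big(f_n(\theta^k)-\varepsilon\big),\tag{15}$$
$$\mathbb E_k\log\frac{Z_p^{k+1}}{Z_p^k}\le-\frac{\beta}{W^kZ_p^k}\sum_np_n\big(f_n(\theta^k)-\varepsilon\big).\tag{16}$$
In one round, each of $\log w_n$, $\log W$ and $\log Z_p$ changes by at most $\beta M$.

## Appendix C: Proof of Theorem 1

Let $\kappa=\Delta-2\varepsilon>0$. Since $\Delta\le M$, we have $\beta M<1/6$, so Lemma 1 applies.

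**Part (a).** Choose $y$ with $f_n(y)\le-\Delta$ for all $n$. Since $\sum_n(\lambda_n^k)^2\ge1/N$, (14) and (P3) give $\limsup_KK^{-1}\log W^K\le-\beta\kappa/N$. If worker $n$ is drawn $C_n$ times in $K$ rounds, then
$$\log\lambda_n^0-\gamma MC_n\le\log w_n^K\le\log W^K.$$
Therefore $\liminf_K C_n/(mK)\ge\kappa/(NM)$.

**Part (b).** Now $\mathcal M\ne\emptyset$. For each $S\in\mathcal M$, the minimax theorem provides a probability vector $p$ supported in $S$ with
$$\sum_np_nf_n(\theta)\ge v(S)-c\ge\Delta\qquad\text{for all }\theta\in\Theta.\tag{17}$$
The support of $p$ is then infeasible, so by minimality $p_n>0$ for all $n\in S$. Write $Z_S=Z_p$, $\mu_S^k=\min_{n\in S}\lambda_n^k$ and $\rho^k=\max_{S\in\mathcal M}\mu_S^k$. We have
$$1\le W^kZ_S^k=\sum_n\frac{p_n}{\lambda_n^k}\le\frac1{\mu_S^k}.\tag{18}$$
By (15), (17) and $\varepsilon<\Delta/2$, the process $Z_S$ is a nonnegative supermartingale, and so it is almost surely bounded. With (18), this gives
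$$\inf_kW^k>0\quad\text{almost surely}.\tag{19}$$

*Step 1: An infeasible group can exclude all other workers.* We claim that, for $S\in\mathcal M$,
$$\mathbb P_k(\text{only }S\text{ is drawn from round }k\text{ on})\ge\exp\Big(-\frac2{\gamma\Delta\mu_S^k}\Big).\tag{20}$$
Let $W_S^j=\sum_{n\in S}w_n^j$ and $B=W^k-W_S^k$. Let $\mathbb Q$ be the law of the run from round $k$ on in which draws are made from $S$ with probabilities $w_n^j/W_S^j$. Everything else, including the step sizes $\alpha w_n^j/W^j$, is unchanged. Under $\mathbb Q$, the total weight outside $S$ stays equal to $B$.

Inequality (13) with this sampling law, together with (17), gives
$$\mathbb E_j^{\mathbb Q}[Z_S^{j+1}-Z_S^j]\le-\frac{\beta\Delta}{2W_S^j},\qquad\text{hence}\qquad\mathbb E^{\mathbb Q}\sum_{j\ge k}\frac1{W_S^j}\le\frac{2Z_S^k}{\beta\Delta}.$$
In the true run, all draws of round $j$ lie in $S$ with probability $(W_S^j/W^j)^m$, and conditionally on this the round has law $\mathbb Q$. So the probability that only $S$ is drawn in rounds $k,\dots,L$ equals
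$$\mathbb E^{\mathbb Q}\prod_{j=k}^L\Big(1+\frac B{W_S^j}\Big)^{-m}\ge\exp\Big(-mB\,\mathbb E^{\mathbb Q}\sum_{j\ge k}\frac1{W_S^j}\Big)\ge\exp\Big(-\frac{2BZ_S^k}{\gamma\Delta}\Big),$$
where we used $1+x\le e^x$ and Jensen's inequality. Letting $L\to\infty$ and using $B\le W^k$ with (18) proves (20).

*Step 2: Some infeasible group is heavy a positive fraction of the time.* Choose an integer $J$, and then $\rho_0>0$, such that
$$\beta\Big(\frac{J\kappa}{2N}-\frac{D^2}{2\eta}\Big)\ge1,\qquad 2MN\rho_0^2e^{4\beta MJ}\le\frac\kappa{2N}.$$
Suppose $\rho^k\le\rho_0$. The set $T=\{n:\lambda_n^k>\rho_0\}$ then contains no member of $\mathcal M$. Hence there is a point $y\in\Theta$, depending only on $T$, with $f_n(y)\le-\Delta$ for all $n\in T$.

For $n\notin T$ and $k\le j<k+J$, we have $\lambda_n^j\le\rho_0e^{2\beta MJ}$ and $f_n(y)+2\varepsilon\le2M-\kappa$. In each of these rounds, the right side of (14) is therefore at most
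$$-\kappa\sum_n(\lambda_n^j)^2+2M\sum_{n\notin T}(\lambda_n^j)^2\le-\frac\kappa{2N}.$$
Summing over the $J$ rounds gives $\mathbb E_k[\log W^{k+J}-\log W^k]\le-1$. If instead $\rho^k>\rho_0$, this increment is at most $\beta MJ$. Applying (P3) along multiples of $J$, we obtain
$$\frac{\log W^{LJ}}L\le-1+\frac{1+\beta MJ}{L}\sum_{i<L}\mathbf 1\{\rho^{iJ}>\rho_0\}+o(1).$$
By (19), the left side has nonnegative lower limit. Thus, almost surely,
$$\{k:\rho^k>\rho_0\}\ \text{ has positive lower density}.\tag{21}$$

*Step 3: The survivors form a minimal infeasible group.* Let $A$ be the event that $\mathcal I\subseteq S$ for some $S\in\mathcal M$. By (20) and (21), almost surely $\mathbb P_k(A)\ge\exp(-2/(\gamma\Delta\rho_0))$ for infinitely many $k$. By (P1), $A$ holds almost surely.

Worker $n$ is drawn in round $k$ with conditional probability at least $\lambda_n^k$. By (P2), almost surely $\lambda_n^k\to0$ for every $n\notin\mathcal I$. If $\mathcal I$ were a proper subset of a member of $\mathcal M$, every member of $\mathcal M$ would contain a non-survivor. This would force $\rho^k\to0$, contradicting (21). Hence $\mathcal I\in\mathcal M$ almost surely, and (20) with $k=0$ gives (5).

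For $S\in\mathcal M$, the convex sets $\{\theta\in\Theta:\ell_n(\theta)\le c\}$, $n\in S$, have empty intersection, while every proper subfamily intersects. Helly's theorem gives $|S|\le d+1$.

*Step 4: Frequencies.* On $\{\mathcal I=S\}$, we have $\mu^k_{S'}\to0$ for every other $S'\in\mathcal M$. By (21), $\mu_S^k>\rho_0$ on a set of rounds of positive lower density. Inequalities (16)–(18) give
$$\mathbb E_k\log(Z_S^{k+1}/Z_S^k)\le-\beta\Delta\mu_S^k/2,$$
so by (P3), $Z_S^k$ decays exponentially on this event. For $n\in S$, the weight $w_n^k\ge p_n/Z_S^k$ therefore grows exponentially. One draw raises $\log w_n$ by at most $\gamma M$, so worker $n$ receives a positive fraction of the draws. For $n\notin S$, the weight $w_n^k$ is eventually constant, so $\lambda_n^k$ decays exponentially. ∎

## Appendix D: Proof of Theorem 2

A minimizer of (6) exists because the sublevel sets of $H$ are compact. Write $f_n^\circ=f_n(\theta^\circ)=-h/\lambda_n^\circ$. For $\theta\in\Theta$ and small $t>0$, convexity and optimality give
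$$H(\theta^\circ)\le H\big(\theta^\circ+t(\theta-\theta^\circ)\big)\le\sum_n\frac{1}{-f_n^\circ-t(f_n(\theta)-f_n^\circ)}.$$
Equality holds at $t=0$, so the derivative of the right side at $0$ is nonnegative. That is,
$$\sum_n(\lambda_n^\circ)^2f_n(\theta)\ge\sum_n(\lambda_n^\circ)^2f_n^\circ=-h\qquad\text{for all }\theta\in\Theta.\tag{22}$$

Let $\chi^k=\sum_n(\lambda_n^k-\lambda_n^\circ)^2/\lambda_n^\circ=\sum_n(\lambda_n^k)^2/\lambda_n^\circ-1$. From (14),
$$\mathbb E_k[U_{\theta^\circ}^{k+1}-U_{\theta^\circ}^k]\le-h(1+\chi^k)+2\varepsilon.\tag{23}$$
Take $p_n=(\lambda_n^\circ)^2$. By the Cauchy–Schwarz inequality, $W^kZ_p^k=\sum_n(\lambda_n^\circ)^2/\lambda_n^k\ge1$. Then (16) and (22) give $\mathbb E_k\log(Z_p^{k+1}/Z_p^k)\le\beta(h+\varepsilon)$. Define
$$V^k=U_{\theta^\circ}^k+\frac{\log Z_p^k}\beta=\frac{\|\theta^k-\theta^\circ\|^2}{2\eta}+\frac1\beta\log\sum_n\frac{(\lambda_n^\circ)^2}{\lambda_n^k}\ge0.$$
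The last logarithm is the Rényi divergence of order two. Adding the two drift bounds gives $\mathbb E_k[V^{k+1}-V^k]\le-h\chi^k+3\varepsilon$. Since $V^0\le D^2/(2\eta)+(\log N)/\beta$, summing over $k$ proves (7).

For (8), let $X_n=\sum_{k<K}(\log g_n^k-\mathbb E_k\log g_n^k)$. The conditional variance of $\log g_n^k$ is at most $m\gamma^2M^2\lambda_n^k$, so
$$\mathbb E\max_n|X_n|\le\Big(\sum_n\mathbb EX_n^2\Big)^{1/2}\le\gamma M\sqrt{mK}.$$
By (11), $\mathbb E_k\log g_n^k\ge\beta(\lambda_n^kf_n(\theta^k)-\varepsilon)$. Also $\sum_{k<K}\log g_n^k=\log(Nw_n^K)\le\log(NW^K)$. Therefore
$$\beta\sum_{k<K}\lambda_n^kf_n(\theta^k)\le\log W^K+\log N+\beta K\varepsilon+|X_n|.$$
By (23), $\beta^{-1}\mathbb E\log W^K\le D^2/(2\eta)-K(h-2\varepsilon)$. It follows that
$$\mathbb E\max_n\frac1K\sum_{k<K}\lambda_n^kf_n(\theta^k)\le-h+\delta+\frac M{\sqrt{mK}}.\tag{24}$$

Put $E_n=\lambda_n^\circ(\ell_n(\bar\theta)-\ell_n(\theta^\circ))=\lambda_n^\circ f_n(\bar\theta)+h$. By convexity and $|\lambda_n^k-\lambda_n^\circ|\le\sqrt{\chi^k}$,
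$$E_n\le h+\frac1K\sum_{k<K}\Big(\lambda_n^kf_n(\theta^k)+M\sqrt{\chi^k}\Big).$$
Now (24), (7) and Jensen's inequality give the upper bound in (8).

Finally, (22) says that $\sum_n\lambda_n^\circ E_n\ge0$. Hence $\max_jE_j\ge0$ and $|E_n|\le\max_jE_j/\lambda_n^\circ$, which gives the lower bound in (8) and the last assertion. ∎

## Appendix E: Proof of Theorem 3

The sum $\sum_n(1/\tilde\lambda_n+\nu)^{-2}$ decreases continuously from $\infty$ to $0$ on the interval in (9), so $\nu$ exists and is unique. We have $\lambda_n^k\le1$ and $\beta M\le1/2$, so Lemma 1 applies with $q_n=a_k\lambda_n^k$.

Fix a worker $j$ and let $\Phi(\lambda)=1/\lambda_j+\sum_n\lambda_n$. The function
$$\nu\mapsto\frac1{\tilde\lambda_j}+\nu+\sum_n\Big(\frac1{\tilde\lambda_n}+\nu\Big)^{-1}$$
is convex on that interval, which contains $0$, and its derivative vanishes at the value chosen in (9). Thus $\Phi(\lambda^{k+1})\le\Phi(\tilde\lambda)$. Using (13) and $\sum_n(\lambda_n^k)^2=1$,
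$$\frac{\mathbb E_k[\Phi(\lambda^{k+1})-\Phi(\lambda^k)]}\beta\le a_k\Big(\sum_n(\lambda_n^k)^2f_n(\theta^k)-f_j(\theta^k)+2\varepsilon\Big).$$
Add (12) with $y$ a solution of (1). The nonnegative potential $\|\theta^k-y\|^2/(2\eta)+\Phi(\lambda^k)/\beta$ then has conditional drift at most $a_k(\ell^\star-\ell_j(\theta^k)+3\varepsilon)$, in which the target has cancelled. Its initial value is at most $D^2/(2\eta)+2\sqrt N/\beta$.

Let $A=K/\sqrt N\ge2$, and let $A'\in[A,A+1)$ be the sum of the $a_k$ over the executed rounds. Whether round $k$ is executed is known before it starts. Summing the drifts and using convexity,
$$\mathbb E\big[A'(\ell_j(\hat\theta)-\ell^\star)\big]\le\frac{D^2}{2\eta}+\frac{2\sqrt N}\beta+3\varepsilon(A+1).$$
Since $|\ell_j(\hat\theta)-\ell^\star|\le2M$, replacing $A'$ by $A$ costs at most $2M$. Dividing by $A$,
$$\mathbb E[\ell_j(\hat\theta)]-\ell^\star\le\frac{D^2\sqrt N}{2\eta K}+\frac{2N}{\beta K}+\frac{2M\sqrt N}K+5\varepsilon.$$
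Substituting the values of $\eta$ and $\beta$ gives (10). ∎
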